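# Coherence Without Linearity: The Price of Local Probabilistic Forecasting in Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical forecaster scales well when each series is predicted from its own history. Paria et al. (2021) observed that a shared point forecaster of this kind must be linear to be coherent, and they left probabilistic forecasting for future work. We show that predictive distributions escape this restriction, and we determine the price in continuous ranked probability score.

Suppose that data and base forecasts are bounded, the tree has depth $D$, and each child accounts for at most $1/L$ of its parent's scale. If forecasts may extend to $R$ times the data range, arbitrary own-history forecasts can be made exactly coherent at price $O(\min\{1,1/L+D^2/R\})$. Each marginal still depends on its own history alone. This rate is optimal in the worst case on complete $L$-ary trees, where nonnegative forecasts of nonnegative data pay a constant price.

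We then require the joint law of every batch of $k$ series to depend only on those $k$ histories. On the same trees, with unrestricted tails, the worst-case price is $\Theta(1/L)$ for $k\le\sqrt L/90$. It is $k^2/L^{3/2}$, up to a logarithm, for $C\sqrt{L\log L}\le k\le L^{3/4}$. It tends to zero if and only if $k=o(L^{3/4})$.

## 1 Introduction

Many collections of time series form a tree in which each parent is the sum of its children. Forecasts for such a collection are *coherent* if they obey the same sums. Coherence is usually obtained by processing many series together, which makes training and inference expensive on large trees.

Paria et al. (2021) asked for a model that is coherent by construction and predicts each series from its own history and a few global features. They identified an obstacle. A shared function $f$ of the history is coherent only if $f(x+x')=f(x)+f(x')$, so a continuous $f$ is linear. Their model, HiReD, is therefore linear in a series' own past, and its neural networks act on global inputs. They name probabilistic forecasting as a next step.

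The obstacle seems to persist for distributions, since the means of a coherent law are coherent. However, a rare large value can move a mean while barely affecting the quantiles or the continuous ranked probability score (CRPS). It is less clear whether rare values can make an entire hierarchy add up exactly when no node's distribution may depend on the discrepancy being removed.

**Problem Statement:** We seek a predictive law for the whole hierarchy such that: 1) every sample is exactly coherent, 2) the law of any batch of at most $k$ series depends only on the histories in that batch, 3) every marginal is close to that of a given nonlinear model. How small can the error in 3) be?

We give two constructions, together with lower bounds. The first treats $k=1$ and gives the optimal trade-off between fan-out, depth and tail length. The second treats joint forecasts. For bounded data on a complete $L$-ary tree of any depth, with unrestricted forecast tails, the worst-case price is as follows.

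| Batch size | Price in CRPS |
|---|---|
| $k\le\sqrt L/90$ | $\Theta(1/L)$ |
| $C\sqrt{L\log L}\le k\le L^{3/4}$ | $k^2/L^{3/2}$, up to a logarithmic factor |
| $k\ge L^{3/4}$ | $\Theta(1)$ |

Up to a constant factor, batches of size $\sqrt L/90$ thus cost no more than single series. Shortly beyond that size, the price jumps from order $L^{-1}$ to at least order $L^{-1/2}$.

## 2 Related Work on Coherent Probabilistic Models

Ben Taieb et al. (2017) combine bottom-level forecasts through copulas, and Panagiotelis et al. (2023) map a joint base forecast into the coherent subspace. Rangapuram et al. (2021) train through a projection onto that subspace. Das et al. (2023) and Zambon et al. (2026) gain scalability by working top-down. In these methods, a node's predictive law depends on data from other nodes. Han et al. (2021) encourage coherence of quantile forecasts by regularization. Hu and Kang (2026) distinguish coherence of distributions from coherence of their summaries, and study when linear reconciliation preserves quantiles. We are not aware of earlier bounds on the accuracy attainable under requirements 1) and 2).

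The closest mathematical work concerns *joint mixability*, the existence of a coupling of given marginals with constant sum (Wang and Wang, 2016). Without finite means, the marginals need not determine that constant. This phenomenon goes back to Simons (1977) and Chen and Shepp (1983), and is studied by Puccetti et al. (2019). Lemma 2 extends it from single marginals to all $k$-dimensional marginals, with a cost independent of $k$.

Laws with equal $k$-dimensional marginals are related to secret sharing and polynomial approximation by Bogdanov et al. (2016). We borrow interpolation on perfect squares from Špalek (2008), and use the approximation of AND that follows from Buhrman et al. (1999). Lemma 1 is a form of dithering (Schuchman, 1964). Requirement 2) is a non-signaling condition. Linearity over finite fields under such a condition was studied by Chiesa et al. (2018).

## 3 Problem Setting

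We are given a rooted tree of depth $D\ge1$. Each node has a scale $s_v>0$, such as its number of leaves, and $s_p=\sum_c s_c$ over the children $c$ of $p$. We call $q_c=s_c/s_p$ the *weight* of $c$, and assume that $q_c\le1/L$ for some $L\ge2$. Following Paria et al., we divide future values by their scales. Coherence then reads

$$Z_p=\sum_c q_cZ_c\qquad\text{(Mean Property)}.\tag{1}$$

Rescaled future values and base forecasts lie in $[-1,1]$. The letters $c$ and $C$ also denote positive absolute constants.

We often use the following fact. Any set of siblings of total weight at least $\rho\ge1/L$ can be partitioned into *blocks* with weights in $[\rho,3\rho]$. To see this, fill blocks greedily and merge the remainder into the last one.

**Local Forecasters.** A forecaster maps the histories of all series to a joint law for their next values. It is *coherent* if that law satisfies (1) almost surely. It is *$k$-local* if its marginal on every set $B$ of at most $k$ nodes depends only on the histories in $B$. Independent draws from arbitrary own-history models form a forecaster that is $k$-local for every $k$, though usually incoherent.

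A *rule* maps each $z$ with coordinates in $[-1,1]$ to a random vector $Z$ satisfying (1). It is *$k$-local* if the law of $Z_B$ depends only on $z_B$ whenever $|B|\le k$. Applying such a rule to a sample from a $k$-local forecaster gives a coherent $k$-local forecaster.

**Accuracy.** For distribution functions, let $d(F,G)=\int(F-G)^2$. The CRPS of $F$ at outcome $y$ is $d(F,\delta_y)$. The *distortion* of a rule is

$$\max_v\ \sup_z\ \big(\mathbb E|Z_v-z_v|^{1/2}\big)^2.$$

Since $d(\delta_a,\delta_b)=|a-b|$, Minkowski's inequality shows that a rule changes every marginal forecast by at most its distortion, as measured by $d$.

Let $F_v^*$ be the true conditional law of the next value of $v$ given its own history. An own-history forecast $F_v$ has expected excess CRPS $\mathbb E\,d(F_v,F_v^*)$. On the complete $L$-ary tree of depth $D$, with all weights $1/L$, define the *price*

$$\pi_k(R)=\sup_{\text{data laws}}\ \inf_{\text{forecasters}}\ \max_v\ \mathbb E\,d(F_v,F_v^*).$$

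The supremum is over coherent data with histories of any finite length. The infimum is over coherent $k$-local forecasters with values in $[-R,R]$, where $1\le R\le\infty$. We write $\pi_k=\pi_k(\infty)$.

A rule can be applied to independent draws from the $F_v^*$, so its distortion bounds the price. Our rules also apply when the base forecasts use global features. The lower bounds use data with no such features.

## 4 Reconciliation Through the Tails

Both rules send each discrepancy to a few random children, in pieces whose laws do not depend on other nodes' inputs.

**The Marginal Rule:** Assume $L\ge36$ and $R\ge9L$. For $|z|\le1$ and $1/L\le\theta\le1$, let $m_\theta(z)$ be the unique mean-zero law with mass $1-\theta$ at $z$ and mass $\theta$ on $\{-L,L\}$. Write $m(z)=m_{1/L}(z)$. Uniqueness gives

$$m_\theta(z)=\gamma\,m(z)+(1-\gamma)\frac{\delta_L+\delta_{-L}}2,\qquad\gamma=\frac{1-\theta}{1-1/L}.\tag{2}$$

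Each node receives a value and a label, *regular* or *noisy*.

**Algorithm 1.** The root is regular and draws its value from $m(z_{\rm root})$. Process each internal node $p$ from the top down.

1. If $p$ is regular, set $(Z^\circ,z^\circ)=(Z_p,z_p)$. If $p$ is noisy, set $(Z^\circ,z^\circ)=(0,0)$ and $\rho=\max\{1/L,|Z_p|/R\}$, and pass its value down as follows.
   - If $\rho>1/6$, give every child the value $Z_p$, label it noisy, and finish with $p$.
   - Otherwise, form blocks of weight in $[\rho,3\rho]$ and choose one with probability equal to its weight $q$. Its members take the value $Z_p/q$ and are noisy.
2. Partition the unassigned children into $n$ blocks of weight in $[1/L,3/L]$. Choose three uniformly, in random order, as *absorbers*. The other blocks and their members are *active*. Put $\theta'=2/(n-3)$.
3. If $|Z^\circ|=L$, all active children take the value $Z^\circ$. Otherwise, choose two active blocks uniformly. Each of their members $c$ takes a value in $\{-L,L\}$ with mean $(z^\circ-(1-\theta')z_c)/\theta'$. The other active children keep $z_c$.
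4. Let $A=Z^\circ-\sum_{c\text{ active}}q_cZ_c$. Draw $U$ uniformly from $[-9,9]$, and put $T=9\operatorname{sign}(A-U)$ and $U'=A-U-T$. Assign $U,U',T$ to the three absorbers. Members of an absorber take its piece divided by its weight, and are noisy.
5. Label the active children using the mixture (2). The first component is regular and the second is noisy. Appendix A.1 specifies $\theta$.

**The Batch Rule:** Joint marginals require pieces that hide a discrepancy from several nodes at once.

**Algorithm 2.**

1. Independently replace each $z_v$ by a *masked* value $z'_v$.
2. For each internal node $p$, partition its children into $m_p$ blocks with weights $Q_j\in[1/L,3/L]$. Independently across $p$, draw pieces $X^p_1,\dots,X^p_{m_p}$ with sum $z'_p-\sum_cq_cz'_c$, and permute them uniformly. Independently choose a block $J_p$, with $\Pr(J_p=j)=Q_j$.
3. Set $r_{\rm root}=0$. For a child $c$ of $p$ in block $j$, set
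$$r_c=\big(X^p_j+r_p\mathbf 1\{J_p=j\}\big)/Q_j.$$
Output $Z_v=z'_v+r_v$.

For small batches we take $z'=z$ and use the pieces of Lemma 2. For larger batches we use the pieces of Lemma 3 and the masks of Lemma 4. Both algorithms satisfy (1) by construction.

*Implementation:* The rules need no knowledge of the data law. By locality, a batch can be sampled from its exact marginal by setting all other inputs to zero. Drawing a single coherent sample of the whole tree does pass information between nodes.

## 5 Theoretical Guarantees for Local Coherent Modeling

Our first theorem settles the case of single series. Proofs are in Appendix A.

**Theorem 1.** *Let $1\le R\le\infty$ and $\varepsilon=\min\{1,\,1/L+D^2/R\}$.*

*(a) Every tree of Section 3 has a 1-local rule with values in $[-R,R]$ and distortion at most $C\varepsilon$. It turns a base marginal $\mu_v$ into a mean-zero law $F_v$ with $F_v\ge(1-C\varepsilon)\mu_v$ as measures.*

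*(b) On the complete $L$-ary tree, $c\varepsilon\le\pi_1(R)\le C\varepsilon$. The lower bound holds even for forecasters with values in $[-R,\infty)$.*

Part (a) has consequences that need no assumption on the data law. For every outcome $y\in[-1,1]$, expanding the square gives

$$d(F_v,\delta_y)\le d(\mu_v,\delta_y)+d(F_v,\mu_v)+4\|F_v-\mu_v\|_\infty\le d(\mu_v,\delta_y)+C\varepsilon.$$

The rule can also be applied to bounded residuals from an exactly coherent linear model. The predictive mean is then that linear model, while all but $C\varepsilon$ of the predictive mass follows an arbitrary nonlinear one.

Part (b) shows that the long tails are necessary. After adding one to all values, the one-sided case $R=1$ describes nonnegative forecasts of nonnegative data. Their worst-case price is constant at every fan-out.

Our second theorem treats batches.

**Theorem 2.** *On every tree of Section 3, regardless of depth:*

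*(a) If $k\le\sqrt L/90$, there is a $k$-local rule with distortion at most $C/L$.*

*(b) For every $k$, there is a $k$-local rule with distortion at most $C(L^{-1/2}+k^2L^{-3/2})$.*

*On the complete $L$-ary tree:*

*(c) For every $k$, we have $c/L\le\pi_k\le1$. If $k\ge C\sqrt{L\log L}$, then*

$$\pi_k\ge\frac{c\,\kappa}{\log(e/\kappa)},\qquad\kappa=\min\{1,k^2L^{-3/2}\}.$$

*In particular, as $L\to\infty$, we have $\pi_k\to0$ if and only if $k=o(L^{3/4})$.*

The jump near $\sqrt L$ can be understood as follows. Part (a) hides the discrepancy using events that become larger as they become rarer. Marginals of order well above $\sqrt L$ nearly determine expectations restricted to the event that no child is large, so this mechanism stops working. Part (b) instead keeps about $k^2/L$ large pieces in every family.

## 6 Conclusion

Coherence and own-history prediction force linearity on a shared point forecaster. For bounded data on trees with large fan-out, they place only a small restriction on predictive distributions, provided that long tails are allowed. We determined the worst-case price for single series, and located two transitions in the batch size for joint forecasts.

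The results also show a limit of marginal evaluation. Any bounded own-history model is within $O(1/L)$ in CRPS of an exactly coherent one, so marginal scores say little about coherence in large families.

We have not optimized constants or run experiments. The window between $\sqrt L$ and $\sqrt{L\log L}$, the logarithmic gap in Theorem 2(c), and hierarchies with crossed groupings remain open.

## References

- S. Ben Taieb, J. W. Taylor, R. J. Hyndman. Coherent probabilistic forecasts for hierarchical time series. *ICML*, 2017.
- A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- R. Chen, L. A. Shepp. On the sum of symmetric random variables. *The American Statistician*, 1983.
- A. Chiesa, P. Manohar, I. Shinkar. Testing linearity against non-signaling strategies. *CCC*, 2018.
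- A. Das, W. Kong, B. Paria, R. Sen. Dirichlet proportions model for hierarchically coherent probabilistic forecasting. *UAI*, 2023.
- X. Han, S. Dasgupta, J. Ghosh. Simultaneously reconciled quantile forecasting of hierarchically related time series. *AISTATS*, 2021.
- S. Hu, Y. Kang. Coherence is not enough: Aggregation constraints across predictive distributions, forecasts and decisions. arXiv:2609.15167, 2026.
- A. Panagiotelis, P. Gamakumara, G. Athanasopoulos, R. J. Hyndman. Probabilistic forecast reconciliation: Properties, evaluation and score optimisation. *European Journal of Operational Research*, 2023.
- B. Paria, R. Sen, A. Ahmed, A. Das. Hierarchically regularized deep forecasting. arXiv:2106.07630, 2021.
- G. Puccetti, P. Rigo, B. Wang, R. Wang. Centers of probability measures without the mean. *Journal of Theoretical Probability*, 2019.
- S. S. Rangapuram, L. D. Werner, K. Benidis, P. Mercado, J. Gasthaus, T. Januschowski. End-to-end learning of coherent probabilistic forecasts for hierarchical time series. *ICML*, 2021.
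- L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 1964.
- G. Simons. An unexpected expectation. *Annals of Probability*, 1977.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- B. Wang, R. Wang. Joint mixability. *Mathematics of Operations Research*, 2016.
- L. Zambon, D. Azzimonti, G. Corani. End-to-end probabilistic hierarchical forecasting of large hierarchies via probabilistic top-down. arXiv:2606.26774, 2026.

## A Theory

The zero rule $Z=0$ is $k$-local for every $k$ and has distortion one. We use it whenever a claimed upper bound is at least a constant.

### A.1 Proof of Theorem 1(a) - The Marginal Rule

Replace $L$ by $\min\{L,R/9\}$, which changes $\varepsilon$ by at most a constant factor. If this number is below 36, use the zero rule. Otherwise, run Algorithm 1.

**Lemma 1.** *Let $|A|\le9$ and $\mathbb EA=0$, and define $U,U',T$ as in step 4. Then $U$ and $U'$ are uniform on $[-9,9]$, and $T$ is uniform on $\{-9,9\}$.*

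*Proof.* We have $U'\in[-9,9]$ and $U'\equiv A-U-9\pmod{18}$. Hence $U'$ is uniform given $A$. Taking means in $A=U+U'+T$ gives $\mathbb ET=0$. ∎

**Step I: The algorithm is well defined.** At least half of the weight is unassigned in step 2, so $6\le L/6\le n\le L$. The mean required in step 3 has absolute value at most $2/\theta'\le L$.

If $|Z^\circ|=L$, then $p$ is regular and only the absorbers are inactive, so $|A|\le L\cdot9/L$. Otherwise $|A|\le1+1+L\cdot6/L$. In both cases $|A|\le9$. Absorber values are at most $9L$ in absolute value, and values passed down in step 1 are at most $R$.

**Step II: Locality.** We prove the following invariant by induction on depth. There is a symmetric subprobability measure $\nu_v$, independent of the input, such that

$$\Pr(v\text{ noisy},\,Z_v\in\cdot)=\nu_v,\qquad\operatorname{Law}(Z_v\mid v\text{ regular})=m(z_v).$$

Condition on the label of $p$, on its value if it is noisy, and on the choices in steps 1 and 2. By induction, the law of this information does not depend on the input.

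If $p$ is regular, then $\mathbb E[Z_p;|Z_p|=L]=-(1-1/L)z_p$. On the complementary event, step 3 gives each active child conditional mean $z_p$. The child therefore has mean zero, and its law is $m_\theta(z_c)$ with $\theta=1/L+(1-1/L)\theta'$. If $p$ is noisy, the child's law is $m_\theta(z_c)$ with $\theta=\theta'$.

In step 5, draw the label from its conditional probability given the value in the mixture (2), using this $\theta$. In both cases, the probability $1-\gamma$ of a noisy label is at most $\theta'$ and does not depend on the input.

Both $Z^\circ$ and the active values have mean zero, so $\mathbb EA=0$. By Lemma 1, each absorber has a fixed symmetric law. The values passed down in step 1 have symmetric laws determined by $\nu_p$. This proves the invariant, which implies locality and mean zero.

**Step III: Distortion.** Let $M_\alpha(v)=\int|x|^\alpha\,d\nu_v$, with $M_0$ the total mass. A child becomes noisy in steps 4 and 5 with probability at most $3/n+2/(n-3)\le42/L$. Its value is then at most $9L$ in absolute value. Step 1 preserves the first absolute moment, so $M_1(v)\le378D$.

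Fix $\alpha\in\{0,1/2\}$ and a noisy parent value $x$. If $\rho\le1/6$, the value passed down contributes at most $(3\rho)^{1-\alpha}|x|^\alpha$ to a given child. Otherwise $|x|>R/6$, and it contributes $|x|^\alpha$. Hence

$$M_\alpha(c)\le(3/L)^{1-\alpha}M_\alpha(p)+(6/R)^{1-\alpha}M_1(p)+\frac{42}L(9L)^\alpha.$$

The first coefficient is below $1/2$, so $M_\alpha(v)\le C(L^{\alpha-1}+DR^{\alpha-1})$. It follows that

$$\mathbb E|Z_v-z_v|^{1/2}\le M_{1/2}(v)+M_0(v)+\frac{\sqrt{L+1}}L\le C\big(L^{-1/2}+DR^{-1/2}\big).$$

Moreover, $Z_v=z_v$ with probability at least $1-M_0(v)-1/L$ for every input. This gives the domination claim. If $\varepsilon=1$, use the zero rule instead. ∎

### A.2 Proof of Theorem 1(b) - Necessity of Long Tails

**Step I: A data law.** Let $\omega$ be a uniform sign, and let every rescaled future value equal $\omega$. We construct histories, in unscaled units, that reveal $\omega$ exactly at the even depths $\ell<D$.

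Use a separate lag and an independent uniform sign $\sigma_\ell$ for each such $\ell$. Give the nodes $v$ at depth $\ell$ nonzero numbers $a_v$ that sum to zero over each set of siblings, taking $a_v=1$ at the root. For each $v$, choose two leaves below different children of $v$. At this lag, give them the values $a_v\sigma_\ell$ and $a_v\omega\sigma_\ell$. All other leaves have value zero.

Node $v$ sees $a_v(1+\omega)\sigma_\ell$ and learns $\omega$. Its ancestors see zero, and each descendant sees a fixed multiple of $\sigma_\ell$ or of $\omega\sigma_\ell$. Thus $F_v^*=\delta_\omega$ at even depths below $D$, and $F_v^*$ is uniform on $\{-1,1\}$ elsewhere.

Suppose a coherent 1-local forecaster has excess at most $\eta$ at every node. Let $G_\ell$ be the distribution function of its value at a uniform node of depth $\ell$, given $\omega=-1$. By convexity, $G_\ell$ is within $2\eta$ in $d$ of the corresponding ideal law.

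**Step II: Fan-out.** For the root and its children, (1) implies

$$\min\{(1-Z_{\rm root})_+,2\}\le\frac1L\sum_c\min\{(1-Z_c)_+,2L\}.$$

Indeed, if a term on the right is truncated, the right side is at least 2. Otherwise, convexity applies. Taking expectations gives $\int_{-1}^1G_0\le\int_{1-2L}^1G_1$. For the ideal laws, these integrals are 2 and 1. By Cauchy–Schwarz, $2-2\sqrt\eta\le1+2\sqrt{L\eta}$, so

$$\eta\ge1/(16L).\tag{3}$$

**Step III: Depth and range.** Suppose all values are at least $-R$, with $R<\infty$. Put $P_\ell(t)=\int_{-R}^tG_\ell$, which is the mean of $(t-Z)_+$ at depth $\ell$. Jensen's inequality and (1) give $P_{\ell+1}\ge P_\ell$. For even $\ell<D$, applying this at $t=1$ yields

$$P_{\ell+1}(-1)-P_\ell(-1)\ge\int_{-1}^1(G_\ell-G_{\ell+1})\ge1-4\sqrt\eta.$$

If $\eta<1/64$, summing gives $P_D(-1)\ge D/4$. On the other hand, $P_D(-1)\le\sqrt{2\eta R}$ by Cauchy–Schwarz. Hence $\eta\ge\min\{1/64,D^2/(32R)\}$. Together with (3) and part (a), this proves the theorem. ∎

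### A.3 Splitting a Discrepancy

For a random $X\in\mathbb R^m$, define $\operatorname{cost}(X)=\sum_j\mathbb E|X_j|^{1/2}$. This is subadditive, and multiplying $X$ by $\lambda$ multiplies it by $|\lambda|^{1/2}$. The cost of a signed measure is computed using its variation measure. We write $\|\cdot\|$ for the total variation norm.

Let $A_h$ be the law of the indicator of a uniform $h$-subset of $\{1,\dots,m\}$. A given pattern with $i$ ones on $j$ given coordinates has probability

$$(h)_i\,(m-h)_{j-i}\big/(m)_j,\tag{4}$$

where $(x)_i$ is the falling factorial. This is a polynomial in $h$ of degree at most $j$. The interpolation facts used below are reviewed in Section A.6.

**Lemma 2.** *If $m\ge2592k^2$, there are random vectors $X(t)\in\mathbb R^m$, for $|t|\le2$, with coordinate sum $t$ and cost at most $C$. The joint law of any $k$ coordinates does not depend on $t$.*

*Proof.* Write $\mu\equiv\nu$ if two signed measures have the same marginals on every $k$ coordinates. This relation respects convolution and dilation.

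**Step I: Extrapolation.** Let $c_h$ be the Lagrange weights for evaluation at zero from the nodes $\{1,36\}\cup\{1296i^2:1\le i\le k\}$. By (4), $\sum_hc_hA_h\equiv\delta_0$. The product formula and (7) give

$$1\le c_1\le2,\qquad|c_{36}|=\frac1{35}\prod_{i=1}^k\Big(1-\frac1{36i^2}\Big)^{-1}\le\frac1{18},$$

$$|c_{1296i^2}|\le\frac{72}{(1296i^2-1)(1296i^2-36)}.$$

Thus $\sum_{h>1}|c_h|h\le3$. Since these $h$ are at least 36, we also have $\sum_{h>1}|c_h|\sqrt h\le1/2$ and $\sum_{h>1}|c_h|\le1/12$.

**Step II: A signed solution.** Let $\Delta^{[\lambda]}$ be the image of $\Delta$ under $x\mapsto\lambda x$. Consider the equation

$$\Delta=c_1A_1+\sum_{h>1}c_h\,A_h*\Delta^{[1-h]}.$$

The right side is a contraction in total variation, so there is a unique solution, and $\|\Delta\|\le3$. The contraction preserves two nonempty closed sets: the measures carried by $\{\sum_jx_j=1\}$, and the measures equivalent to $\delta_0$. The solution therefore belongs to both.

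The iterates starting from zero have norm at most 3. If one has cost $u$, the next has cost at most $2+9+u/2$. Hence $\operatorname{cost}(\Delta)\le22$.

**Step III: Positivity.** Since $h\le m/2$, we have $A_h\le2A_1*A_{h-1}$. Therefore

$$\Delta\ge A_1*(\delta_0-\Gamma),\qquad\Gamma=2\sum_{h>1}|c_h|\,A_{h-1}*|\Delta|^{[1-h]}.$$

The positive measure $\Gamma$ is carried by $\{\sum_jx_j=0\}$, has mass at most $1/2$, and has cost at most $C$. Set

$$W_0=(1-\|\Gamma\|)\sum_{n\ge0}\Gamma^{*n},\qquad W_1=W_0*\Delta.$$

Then $W_1\ge(1-\|\Gamma\|)A_1\ge0$ and $W_1\equiv W_0$. So $W_0$ and $W_1$ are probability laws with equal $k$-dimensional marginals, with coordinate sums 0 and 1. Their costs are at most $C$, because $\operatorname{cost}(\Gamma^{*n})\le n2^{1-n}\operatorname{cost}(\Gamma)$.

**Step IV: Real values.** Write $t=-2+\sum_{j\ge-1}b_j2^{-j}$ with $b_j\in\{0,1\}$. Take

$$X(t)=-2e_1+\sum_{j\ge-1}2^{-j}X^{(j)},$$

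with independent $X^{(j)}\sim W_{b_j}$. The costs are summable, so the series converges almost surely and has the required properties. ∎

For the next two lemmas, fix a large absolute constant $C_0$ and set

$$K=\lceil C_0(1+k^2/L)\rceil,\qquad\tau=K/\sqrt L.$$

Assume $\tau\le1/C_0$. Then each of $k$, $K$ and $k^2/K$ is at most $L/C_0$.

**Lemma 3.** *Let $m\ge L/3$. For $t\in[-L/6,K]$, there is a random $X(t)\in\mathbb R^m$ with coordinate sum $t$ and cost at most $CK+|t|$. The law of any $k$ coordinates is a polynomial in $t$ of degree at most $k$, with signed measures as coefficients.*

*Proof.* **Step I: Hiding a parity.** Put $r=\lceil2k/K\rceil+1$, and consider the nodes $\{0,1,4,\dots,r^2\}\cup\{2,3\}$. Their parities alternate, as do the signs of their interpolation weights $w$. Normalizing $|w|$ on the even nodes and on the odd nodes gives laws $\lambda_0,\lambda_1$ with equal moments up to degree $r$. By (7),

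$$|w(i^2)|\le\frac{12\,|w(0)|}{(i^2-2)(i^2-3)}\qquad(i\ge1),$$

so both laws have mean at most $C$.

Take $K$ disjoint groups of $r^2$ coordinates. They fit, since $Kr^2\le8k^2/K+8K\le m/8$. Given a bit $b$, choose bits $b_1,\dots,b_K$ uniformly subject to their sum having parity $b$. In group $g$, put ones on a uniform subset whose size has law $\lambda_{b_g}$.

The total number of ones has parity $b$, is at most $m/8$, and has mean at most $CK$. Any $2k$ coordinates meet some group in at most $r$ places. By (4), the law on those places does not depend on that group's bit. The other bits are independent and uniform. So the law of the $2k$ coordinates does not depend on $b$.

**Step II: Hiding a residue.** Choose $J$ with $2^{-J}\le m^{-2}$. Start with a vector in $[0,2^{-J})^m$ that is uniform subject to its sum being congruent to $t$ modulo $2^{-J}$. Any $m-1\ge2k$ of its coordinates are independent and uniform.

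For $j=J,\dots,1$, add $2^{-j}$ times a fresh vector from Step I. Choose its bit so that the running sum becomes congruent to $t$ modulo $2^{1-j}$. The result $V$ has nonnegative coordinates, and its sum $S$ satisfies

$$S\equiv t\pmod1,\qquad S\le1+m/8,\qquad\mathbb ES+\operatorname{cost}(V)\le CK.$$

Given all earlier layers, any $2k$ coordinates of a new layer have a fixed law. Hence the $2k$-dimensional marginals of $V$ do not depend on $t$.

**Step III: The integer part.** The number $n=S-t+K$ is an integer in $[0,m]$. Given $V$, draw $I\sim A_n$ and $I'\sim A_K$ independently, and put $X=V-I+I'$. Its sum is $t$, and its cost is at most $CK+|t|$.

Let $|B|\le k$. By (4), the conditional probability of each value of $I_B$ is a polynomial of degree at most $k$ in $S-t+K$. Expand it into monomials in $t$ and the coordinates of $V$. For bounded $f$, each coefficient of a power of $t$ in $\mathbb Ef(X_B)$ is then a sum of expectations involving at most $2k$ coordinates of $V$. These do not depend on $t$. ∎

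**Lemma 4.** *For $|t|\le\tau$, there is a random $t'\in[-K/2,L/12]$ whose first $2k$ moments do not depend on $t$, and for which*

$$\mathbb E|t'-t|^{1/2}\le C\tau,\qquad\mathbb E|t'|\le CK.$$

*Proof.* Let $\phi(x)=x+x^2/(2K)$, and choose $g$ with $\phi(g)=t$ and $|g|\le2\tau$. Let $\ell_x$ be the Lagrange basis on $\mathcal N=\{-2k,\dots,2k\}\cup\{\pm1/2\}$. Then

$$\ell_0(g)=(1-4g^2)\prod_{i=1}^{2k}\Big(1-\frac{g^2}{i^2}\Big),\qquad\ell_x(g)=\ell_0(g)\,\frac{w(x)}{w(0)}\,\frac g{g-x}\quad(x\ne0).$$

By (7), $|w(i)/w(0)|\le1/(4i^2-1)$ at nonzero integers $i$. Also $|w(\pm\frac12)/w(0)|=\frac12\prod_{i=1}^{2k}(1-\frac1{4i^2})^{-1}\le1$. So, with $\beta_x=(1+|x|)^{-3}$ and a constant $C_1$ independent of $C_0$,

$$|\ell_x(g)-\mathbf 1\{x=0\}|\le C_1\tau\beta_x.$$

Put $\epsilon=C_1\tau\sum_x\beta_x$, which is less than one. Then

$$(1-\epsilon)\Big[\delta_g+\delta_0-\sum_x\ell_x(g)\delta_x\Big]+C_1\tau\sum_x\beta_x\delta_x$$

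is a probability law. By interpolation, its moments up to degree $4k$ do not depend on $g$. Let $G$ have this law, and set $t'=\phi(G)$. The first $2k$ moments of $t'$ are fixed, and $-K/2\le t'\le2k+2k^2/K\le L/12$.

Apart from the atom at $g$, each node $x$ has mass at most $2C_1\tau\beta_x$. Since $|\phi(x)-t|\le C(1+|x|)^2$, we obtain $\mathbb E|t'-t|^{1/2}\le C\tau$ and $\mathbb E|t'|\le C\tau\log(4k)\le CK$. ∎

### A.4 Proof of Theorem 2(a, b) - The Batch Rule

**Step I: Propagation.** We may assume $L\ge12$. Suppose each $X^p$ in Algorithm 2 has cost at most $M$. Since $m_p\ge L/3$ and the pieces are permuted uniformly, $\mathbb E|X^p_j|^{1/2}\le3M/L$. Hence

$$\mathbb E|r_c|^{1/2}\le\frac{3M}{\sqrt L}+\sqrt{\frac3L}\;\mathbb E|r_p|^{1/2},\qquad\text{and so}\qquad\mathbb E|r_v|^{1/2}\le\frac{6M}{\sqrt L}.\tag{5}$$

Fix a batch $B$ of at most $k$ nodes. The vector $Z_B$ is a function of $z'_B$, the choices $J_p$, and at most $k$ fixed coordinates of each $X^p$. These coordinates correspond to the blocks that contain a member of $B$ or an ancestor of one.

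**Step II: Small batches.** If $k\le\sqrt L/90$, then $m_p\ge2592k^2$. Take $z'=z$. Each discrepancy lies in $[-2,2]$, so Lemma 2 applies. The vectors $X^p$ are independent, and their relevant coordinates have fixed laws. The rule is therefore $k$-local. By (5), its distortion is at most $C/L$.

**Step III: Large batches.** If $\tau>1/C_0$, use the zero rule. Otherwise, at odd depths, apply Lemma 4 to $\tau z_v$ to obtain $t'_v$. At even depths, apply it to $-\tau z_v$ and negate the result. Put $z'_v=t'_v/\tau$.

Let $u_p=t'_p-\sum_cq_ct'_c$. At even depths, $u_p\in[-L/6,K]$, and we take $X^p=X(u_p)/\tau$ from Lemma 3. At odd depths, $-u_p$ lies in that interval, and we take $X^p=-X(-u_p)/\tau$.

Condition on all the masks. The relevant coordinates of $X^p$ have a law that is polynomial of degree at most $k$ in $u_p$, and different families are independent. A node belongs to at most two families. So, for fixed $z'_B$, the conditional law of $Z_B$ is a polynomial in $(t'_v)_{v\notin B}$ of degree at most $2k$ in each variable. These variables are independent and their first $2k$ moments are fixed. Integrating them out proves $k$-locality.

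Lemmas 3 and 4 give $M\le CK/\sqrt\tau$. By (5) and $K=\tau\sqrt L$,

$$\mathbb E|Z_v-z_v|^{1/2}\le C\sqrt\tau+\frac{CK}{\sqrt{\tau L}}\le C\sqrt\tau.$$

The distortion is at most $C\tau$, as claimed. ∎

### A.5 Proof of Theorem 2(c) - Lower Bound for Batches

The bounds $c/L\le\pi_k\le1$ follow from (3) and the zero rule. They also settle the remaining claim for bounded $L$. Since $\pi_k$ is nondecreasing in $k$, we may assume that $L$ is large and $k\le\lceil L^{3/4}\rceil<L$.

**Step I: A data law.** Let the children of the root have independent uniform bits $\xi_1,\dots,\xi_L$ as their unscaled histories, placing each bit on one descendant leaf. Let every rescaled future value be $\omega=(-1)^{\sum_c\xi_c}$. The root's ideal forecast is $\delta_\omega$, and each child's is uniform on $\{-1,1\}$.

Take a coherent $k$-local forecaster with excess at most $\eta$ at every node. The proof of (3) applies to this data law, so $\eta\ge1/(16L)$. Let $\mathbb E_\pm$ denote expectation given $\omega=\pm1$. Any $k$ bits are independent of $\omega$. By locality, any $k$ of the children's values $Z_1,\dots,Z_L$ have the same law under $\mathbb E_+$ and $\mathbb E_-$.

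**Step II: A statistic that separates the two laws.** Suppose the law of $Y$ is within $2\eta$ in $d$ of a law on $[-b,b]$. Integrating its tails and applying Cauchy–Schwarz gives, for $u>0$,

$$\mathbb E\min\{u|Y|,\pi\}\le ub+\sqrt{4\pi u\eta}.\tag{6}$$

Set $\theta=4\pi\cdot10^4\eta$. We may assume $\theta\le1$, since otherwise $\eta\ge c$. Applying (6) to $Z_{\rm root}\mp1$ gives

$$\mathbb E_\pm\big|e^{i\theta Z_{\rm root}}-e^{\pm i\theta}\big|\le\theta/100.$$

Let $\varphi_c\in(-\pi,\pi]$ be congruent to $\theta Z_c/L$ modulo $2\pi$. Let $S^+$ and $S^-$ be the sums of the positive and negative parts of the $\varphi_c$. By coherence, $e^{i(S^+-S^-)}=e^{i\theta Z_{\rm root}}$. Applying (6) to each child with $u=\theta/L$ gives

$$\mathbb E_\pm(S^++S^-)\le a:=1+1300\,\eta\sqrt L.$$

Define the entire function

$$\Phi(x,y)=(\mathbb E_+-\mathbb E_-)\,e^{-xS^+-yS^-},$$

and put $\gamma=1/a$. Jensen's inequality gives $\mathbb E_\pm e^{-\gamma(S^++S^-)}\ge1/e$. Therefore

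$$\operatorname{Im}\Phi(\gamma-i,\gamma+i)\ge\frac2e\sin\theta-\frac\theta{50}\ge\frac\theta2.$$

**Step III: Locality bounds the statistic.** For real $x,y\ge0$, the integrand of $\Phi$ is a product of $L$ factors in $[0,1]$, each a function of one child's value. By (8), this product is within $\epsilon=\min\{1,Ce^{-ck^2/L}\}$ of a polynomial of degree at most $k$ in the factors. That polynomial has the same expectation under both laws. Hence $|\Phi(x,y)|\le2\epsilon$.

Put $\rho=\sqrt{1+\gamma^2}$ and $f(\zeta)=\Phi(\rho e^{-\zeta},\rho e^\zeta)$. On the strip $0\le\operatorname{Im}\zeta\le\pi/2$, both arguments have nonnegative real part, so $|f|\le2$. On the real axis, $|f|\le2\epsilon$. The three-lines theorem at $\zeta=i(\pi/2-\arctan\gamma)$ gives

$$|\Phi(\gamma-i,\gamma+i)|\le2\epsilon^{(2/\pi)\arctan\gamma}\le2\epsilon^{1/(2a)}.$$

**Step IV: Comparison.** Steps II and III give $\log(1/\epsilon)\le2a\log(4/\theta)$. Thus

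$$k^2/L\le C(1+\eta\sqrt L)\log(e/\eta).$$

Since $\eta\ge1/(16L)$, we have $\log(e/\eta)\le C\log L$. If $k^2$ is at least a sufficiently large multiple of $L\log L$, the term without $\eta\sqrt L$ accounts for at most half of the left side. Hence $\eta\log(e/\eta)\ge c\kappa$, which implies $\eta\ge c\kappa/\log(e/\kappa)$. ∎

### A.6 Review of Interpolation and Approximation

For a finite set $\mathcal N\subset\mathbb R$, the weights $w(x)=\prod_{x'\ne x}(x-x')^{-1}$ alternate in sign. They satisfy $\sum_xw(x)f(x)=0$ for every polynomial $f$ of degree at most $|\mathcal N|-2$. The Lagrange basis $\ell_x(g)=w(x)\prod_{x'\ne x}(g-x')$ satisfies $f(g)=\sum_x\ell_x(g)f(x)$ for degree at most $|\mathcal N|-1$.

For $1\le i\le r$, direct multiplication gives

$$b_i:=\frac{r!^2}{(r-i)!\,(r+i)!}\le1,\qquad\prod_{\substack{1\le j\le r\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=2b_i.\tag{7}$$

Thus $|w(\pm i)/w(0)|=b_i$ on the nodes $\{-r,\dots,r\}$, and $|w(i^2)/w(0)|=2b_i$ on the nodes $\{0,1,4,\dots,r^2\}$. Adding a node $x'$ multiplies $|w(x)/w(0)|$ by $|x'|/|x-x'|$.

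**Proposition (Buhrman et al., 1999).** *For $0<\epsilon\le1/3$, the AND of $L$ bits is approximated within $\epsilon$ on $\{0,1\}^L$ by a real polynomial of degree $O(\sqrt{L\log(1/\epsilon)})$.*

The polynomial can be taken multilinear, and a multilinear function on a cube attains its extremes at vertices. So for each $1\le k\le L$, there is a polynomial $P$ of degree at most $k$ with

$$\sup_{x\in[0,1]^L}\Big|\prod_{j=1}^Lx_j-P(x)\Big|\le\min\{1,Ce^{-ck^2/L}\}.\tag{8}$$
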